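# Landmark Sparsification at the Keyframe Rate in Robot Visual Navigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the number of landmarks needed to reproduce a robot's information matrix must grow linearly with the time horizon, as it does in existing guarantees. We use the standard linearized camera model, with bearings predicted from the nominal geometry. Split the horizon into $K$ segments so that, in each, the camera moves little compared with its distance to the visible landmarks, and no landmark both enters and then leaves the view. We prove that $O(KL/\epsilon^2)$ reweighted landmarks reproduce the information matrix within factors $1\pm\epsilon$, however many frames the segments contain. Here $L$ is logarithmic in the number of candidates and in the ratio of prior variance to camera noise. For small $\epsilon$ and $K\ge\epsilon^{-2}$, the bound is tight in the worst case, logarithm included. Without reweighting, a budget of the same order suffices to retain a $1-\epsilon$ fraction of the information of any fractional selection with that budget.

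## I. Introduction

A navigating robot sees many more landmarks than it can afford to process. Faster cameras and longer planning horizons enlarge the estimation problem, since every frame adds a position to the state. It is therefore important to know whether they also enlarge the set of landmarks that must be retained.

In [2], Carlone and Karaman formulate feature selection over a horizon of $T+1$ frames. In [1], Mousavi and Motee sample features by leverage scores, and their guarantee uses $O(n\log n/\epsilon^2)$ samples, where $n=3(T+1)$. The success probability is improved in [3]. In [4], the authors analyze greedy methods and observe that this sample size can exhaust the candidate set.

General results remove the logarithm but keep the dimension. Sums of positive semidefinite matrices have sparsifiers with $O(n/\epsilon^2)$ terms [5], [6], and rank-one designs can be rounded at budgets of order $n/\epsilon^2$ [7]. In [8], the authors use operator-norm scores to obtain instance-dependent bounds, and show that high rank alone does not permit a sublinear number of terms. In [9], the information of many landmarks is reduced to a few moments, for a class of models whose marginalization operator does not depend on the landmark. In the bearing model of [1], that operator does depend on the landmark.

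In this paper, we show that the dimension can be replaced by a number of *keyframes* times a logarithm. The keyframes are determined by distance traveled and by turnover of the visible landmarks. For example, suppose that all candidates are detected in the current frame and followed until lost, and that the path length is at most a constant times the distance to the nearest observed landmark. With $N$ candidates, a random-walk prior and fixed noise levels, $O(\log(NT)/\epsilon^2)$ reweighted landmarks then suffice. The best earlier bound known to us is $O(T/\epsilon^2)$.

The main observation is that marginalizing the landmarks substantially weakens only a few directions of the state space. We also use the determinant argument for online leverage scores [10] and sparsification by partial coloring [11], [12]. Our coloring lemma minimizes a penalized barrier, as in [13]. Its bound is dimension-free, in the spirit of the stable-rank results for rank-one terms in [14].

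Sections II and III give the problem and the model. Section IV contains the upper bounds, Section V the lower bounds, and Section VI a discussion. All proofs are in the appendix.

*Notations and Preliminaries:* The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The semidefinite order is $\preceq$. For a nonnegative vector $w$, we put $|w|=\sum_f w_f$. Coordinate vectors are $\mathbf e_i$, and $[r]_\times$ is the cross-product matrix of $r$. The constants $C,C_1,C_2$ are absolute.

## II. Problem Statement

The state $\mathbf x=(x_0,\dots,x_T)\in\mathbb R^n$ lists the positions of the robot. Its prior information matrix $\bar H=\bar\Sigma^{-1}$ may be any positive definite matrix. Each landmark $f$ in a set $\Theta$ of $N$ candidates contributes a matrix $H^f\succeq0$. For weights $w\ge0$, define
$$H(w)=\bar H+\sum_{f\in\Theta}w_fH^f .$$
We write $H(\Phi)$ when $w$ is the indicator of a set $\Phi$.

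**Definition 1.** A vector $w\ge 0$ is an *$\epsilon$-sparsifier* if
$$(1-\epsilon)H(\Theta)\preceq H(w)\preceq(1+\epsilon)H(\Theta).$$
Its *size* is its number of nonzero entries.

A sparsifier summarizes the available information. When only $q$ landmarks can actually be tracked, the relevant problem is the unweighted one of [1]:
$$\text{minimize }\ \rho(H(\Phi))\quad\text{subject to }\ |\Phi|\le q. \tag{1}$$
The measures considered there are $\rho_v(H)=\operatorname{Tr}H^{-1}$, $\rho_e(H)=-\log\det H$ and $\rho_\lambda(H)=\|H^{-1}\|$.

The *research problem* is to determine how the size of a sparsifier depends on the horizon, and to obtain corresponding guarantees for (1).

## III. Models for Vision System and Keyframes

### A. Camera Model

Selection precedes measurement, so bearings are computed from the predicted camera centers $p_\tau$ and landmark positions $y_f$. The *track* $V_f$ is the set of frames in which $f$ is visible, and $y_f\neq p_\tau$ in those frames. Let $P^f_\tau$ be the orthogonal projector onto $(y_f-p_\tau)^\perp$ for $\tau\in V_f$, and zero otherwise. With camera noise variance $\sigma^2$, the Schur complement of [1], [2] is
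$$\mathbf x^\top H^f\mathbf x=\sigma^{-2}\min_{y\in\mathbb R^3}\sum_\tau\|P^f_\tau(x_\tau-y)\|^2. \tag{2}$$
Put $D^f=\sigma^{-2}\operatorname{diag}(P^f_0,\dots,P^f_T)$. Since three variables are eliminated,
$$H^f=D^f-B^f,\qquad 0\preceq B^f\preceq D^f,\qquad \operatorname{rank}B^f\le3. \tag{3}$$
No lower bound on parallax is assumed.

### B. Keyframe Partitions

A *run* is a maximal interval of consecutive frames within a track. A landmark may have several runs.

**Definition 2.** An interval $\mathcal I$ of frames is a *segment* if:

(i) every run that meets $\mathcal I$ contains the first or the last frame of $\mathcal I$;

(ii) for some $c\in\mathbb R^3$ and $\varrho>0$, we have $\|p_\tau-c\|\le\varrho$ for all $\tau\in\mathcal I$, and $\|y_f-c\|\ge2\varrho$ for all $f$ seen during $\mathcal I$.

The first frame of a segment is its *keyframe*. A partition of the horizon into segments is *aligned* if every track is a union of segments.

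Condition (ii) resembles the depth-based keyframe rules of visual odometry [16]. Throughout, we fix a partition into $K$ segments and set
$$d=KL,\qquad L=\begin{cases}1&\text{if the partition is aligned},\\ \log\!\big(N(e+\|\bar\Sigma\|/\sigma^2)\big)&\text{otherwise.}\end{cases}$$
Single frames form an aligned partition, so $d=T+1$ is always available. For a random-walk prior with fixed noise levels, $\|\bar\Sigma\|=O(T^2)$ and $L=O(\log(NT))$.

**Lemma 1.** Suppose that the camera path has length $\Lambda$, every observation is made from distance at least $\Delta$, and at most $\mu$ runs are pairwise disjoint. Then there is a partition with
$$K\le1+\mu+3\Lambda/\Delta .$$

In the example of the introduction, $\mu=1$.

## IV. Feature Selection via Spectral Scores

### A. Spectral Scores

The scores of [1] are $r_f=\operatorname{Tr}\big(H(\Theta)^{-1}(\bar H/N+H^f)\big)$. They always sum to $n$. As in [8], we use the largest eigenvalue instead:
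$$s_f(v)=\lambda_{\max}\big(H(v)^{-1}H^f\big).$$

**Theorem 1.** For every $v\ge0$ with $|v|\le N$,
$$\sum_f v_f\,s_f(v)\le1152\,d .$$

### B. Sampling Algorithm

Theorem 1 yields a simple way to round a fractional selection.

> **Algorithm 1: Selection by Spectral Scores**
>
> **input:** $z\in[0,1]^\Theta$ and $\epsilon,\gamma\in(0,1)$
>
> **output:** selected landmarks $\Phi$
>
> 1. Set $\vartheta=\epsilon^{-1}\log(n/\gamma)$.
> 2. Include each $f$ in $\Phi$ independently, with probability $\pi_f=\min\{1,\ z_f(1+\vartheta s_f(z))\}$.

**Theorem 2.** Algorithm 1 satisfies $\mathbb E|\Phi|\le|z|+1152\,d\,\vartheta$. With probability at least $1-\gamma$, it returns a set with $H(\Phi)\succeq(1-\epsilon)H(z)$.

### C. Performance Guarantees

Sampling costs a factor $\log n$. Our main result avoids it.

**Theorem 3.** For every $\epsilon\in(0,1)$, there is an $\epsilon$-sparsifier of size at most $Cd/\epsilon^2$.

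For an aligned partition, the bound is $CK/\epsilon^2$, with no dependence on $T$, $N$, the noise or the prior. The same method gives an unweighted guarantee.

**Theorem 4.** Let $\epsilon\in(0,1)$ and $Cd/\epsilon^2\le q\le N$. For every $z\in[0,1]^\Theta$ with $|z|\le q$, there is a set $\Phi$ with
$$|\Phi|\le q,\qquad H(\Phi)\succeq(1-\epsilon)H(z).$$

Take $z$ to solve the convex relaxation of (1). For $\rho_v$ or $\rho_\lambda$, the resulting set is within a factor $(1-\epsilon)^{-1}$ of the relaxed optimum, and hence of the true optimum. For $\rho_e$, the loss is at most $-n\log(1-\epsilon)$. Taking $z_f=q/N$ instead gives
$$H(\Phi)\succeq(1-\epsilon)\frac qN\,H(\Theta).$$
This has the form of [1, Theorem 1], with an explicit factor in place of the quantity $1/(4\bar\chi)$ used there.

**Remark 1.** Theorems 1–4 also hold, with other absolute constants and $n=6(T+1)$, for linearized bundle adjustment with unknown orientations and isotropic angular noise $\sigma$. In that case, the unit of length must be chosen so that every segment has $\varrho\ge1$. See Appendix G.

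### D. Time-Complexity Analysis

Given $z$, Algorithm 1 takes $O(NT^3)$ operations, the same order as computing the scores of [1]. The constructions for Theorems 3 and 4 are deterministic. Given the segments and their balls, they use polynomially many real-arithmetic operations, eigendecompositions and scalar convex minimizations.

## V. Test Cases

### A. Model and Environment

We analyze two families of examples exactly. In both, $\sigma=1$ and the prior is the random walk
$$\mathbf x^\top\bar H\mathbf x=\|x_0\|^2+\sum_{\tau\ge1}\|x_\tau-x_{\tau-1}\|^2 .$$
Thus $\bar H\preceq4I$ and $\|\bar\Sigma\|\le(T+1)^2$. The camera centers are distinct points of $[0,1]\mathbf e_1$. The landmarks lie in the plane spanned by $\mathbf e_1,\mathbf e_2$ and have second coordinate at least $2$.

### B. A Matching Lower Bound

Take $K$ segments of $2^J$ frames each. For every pair of segments and every level $l\in\{1,\dots,J\}$, place $2^{J-l}$ landmarks that are visible exactly in the first $2^l$ frames of both segments.

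**Theorem 5.** If $0<\epsilon\le1/320$ and $K\ge\epsilon^{-2}$, every $\epsilon$-sparsifier of this instance has size at least
$$\frac{KJ}{2(320\epsilon)^2}.$$
Moreover, $d=K$ when $J=1$, and $d\le6KJ$ when $2^J\ge K$. In both cases, Theorem 3 is optimal up to an absolute constant.

### C. Comparison with Trace Scores

Take two segments of $(T+1)/2\geq 2$ frames, and place all landmarks at $2\mathbf e_2$. Let $n$ landmarks be visible exactly in the first segment, $n$ exactly in the second, and one throughout. Here $d=2$.

**Proposition 1.** Draw at most $n/16$ samples with the probabilities $r_f/n$ of [1]. With probability at least $1/2$, there is a direction in which every reweighting of the sample retains less than a fraction $4/(T+1)$ of the information $H(\Theta)$.

Thus trace sampling needs $\Omega(T)$ draws on an instance where $O(\epsilon^{-2})$ landmarks suffice.

## VI. Conclusion and Discussion

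For the bearing model (2), $O(KL/\epsilon^2)$ reweighted landmarks represent the information matrix. This order is optimal in the range covered by Theorem 5. Adding frames within the segments affects the bound only through the logarithm of the prior variance.

The constants in our proofs are large. The theorems settle a growth rate, and we claim no numerical improvement at short horizons such as the $T=20$ of [1]. The lower bound concerns sparsifiers and uses landmarks that are lost and later reacquired. We do not determine the best dependence on $\epsilon$ for unbroken tracks or for $K<\epsilon^{-2}$.

## Appendix

Multiplying all information matrices by $\sigma^2$, we assume $\sigma=1$. We put $\delta=\lambda_{\min}(\bar H)/N$.

### Appendix A: Proof of Lemma 1

Repeatedly mark the earliest right endpoint of a run that contains no marked frame. The runs that cause a mark are disjoint, so at most $\mu$ frames are marked. Declare these frames and frame $0$ to be keyframes. Every run now contains a keyframe, which gives condition (i), also after further subdivision.

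Sweep through the frames, adding a keyframe whenever the camera is more than $\Delta/3$ from its position at the latest keyframe. This adds at most $3\Lambda/\Delta$ keyframes. Condition (ii) holds with $c$ the keyframe position and $\varrho=\Delta/3$. ∎

### Appendix B: Proof of Theorem 1

Fix $v\geq 0$ with $|v|\le N$, and define
$$D_\tau=\delta I_3+\sum_fv_fP^f_\tau,\qquad \alpha_f=\max_\tau\|D_\tau^{-1/2}P_\tau^fD_\tau^{-1/2}\|,\qquad \alpha=\sum_fv_f\alpha_f .$$
The $\alpha_f$ are the scores for localization against a known map. We first bound $\alpha$, and then show that marginalization costs a factor of at most $8$.

*Step 1: Factorization.* Fix a segment. For its frames $\tau$ and the landmarks $f$ seen in it, set
$$a_f=\frac{(y_f-c,\ \varrho)}{\|y_f-c\|}\in\mathbb R^4,\qquad \Pi_\tau=\Big[\,I_3\ \ \ \frac{c-p_\tau}{\varrho}\,\Big],$$
$$\Psi_\tau(A)=\operatorname{Tr}(\Pi_\tau A\Pi_\tau^\top)I_3-\Pi_\tau A\Pi_\tau^\top .$$
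The linear map $\Psi_\tau$ preserves $\preceq$. Also, $\Psi_\tau(I_4)\preceq3I_3$ and $\|a_f\|^2\le5/4$. Since $\Pi_\tau a_f=(y_f-p_\tau)/\|y_f-c\|$, for $\tau\in V_f$ we have
$$P^f_\tau=\frac{\Psi_\tau(a_fa_f^\top)}{\nu_{\tau f}},\qquad \nu_{\tau f}=\|\Pi_\tau a_f\|^2\in[1/4,\,9/4]. \tag{4}$$

*Step 2: Chains.* Form two lists for the segment, called *chains*. The first lists the landmarks with a run containing the first frame. The second lists those with a run containing the last frame but not the first. Sort each by decreasing overlap of that run with the segment. By condition (i), the landmarks visible in any frame of the segment are the disjoint union of a prefix of each chain.

For a chain $f_1,f_2,\dots$, follow [10] and define
$$A_i=\frac\delta3I_4+\sum_{j\le i}v_{f_j}a_{f_j}a_{f_j}^\top,\qquad \ell_i=v_{f_i}a_{f_i}^\top A_i^{-1}a_{f_i}.$$
Then $\ell_i=1-\det A_{i-1}/\det A_i\le\log(\det A_i/\det A_{i-1})$. Telescoping and the arithmetic–geometric mean inequality give
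$$\sum_i\ell_i\le4\log(1+N/\delta).$$
In the non-aligned case, this is at most $8L$. In the aligned case, every frame sees the whole first chain and the second is empty. There we replace every $A_i$ by the final matrix, which gives $\sum_i\ell_i\le4$. Thus, in both cases,
$$\sum_i\ell_i\le8L. \tag{5}$$

Suppose that the prefix for frame $\tau$ is $f_1,\dots,f_k$, and let $i\le k$. Then $v_{f_i}a_{f_i}a_{f_i}^\top\preceq\ell_iA_i\preceq\ell_iA_k$. By (4), $\Psi_\tau(A_k)\preceq\frac94D_\tau$. Applying $\Psi_\tau$ therefore gives
$$v_{f_i}P^{f_i}_\tau\preceq9\ell_iD_\tau. \tag{6}$$
Every observation is covered by one of the $2K$ chains, so
$$\alpha\le9\cdot2K\cdot8L=144d. \tag{7}$$

*Step 3: Marginalization.* Put
$$D=\operatorname{diag}(D_0,\dots,D_T),\qquad B=\sum_fv_fB^f,\qquad M=D-B=\delta I+\sum_fv_fH^f .$$
We have $B^f\preceq D^f\preceq\alpha_fD$ and $\operatorname{rank}B^f\le3$. Hence $\operatorname{Tr}(D^{-1}B)\le3\alpha$.

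Choose $Z$ with $Z^\top MZ=I$ and $Z^\top BZ=\operatorname{diag}(\beta_i)$. The trace bound reads $\sum_i\beta_i/(1+\beta_i)\le3\alpha$, so $\sum_i\min(1,\beta_i)\le6\alpha$. Write $Z=[S\ \ R]$, where $S$ consists of the $s$ columns with $\beta_i>1$. Then
$$s+\operatorname{Tr}(R^\top BR)\le6\alpha,\qquad R^\top BR\preceq I,\qquad R^\top DR\preceq2I. \tag{8}$$

Define $\omega_f=\operatorname{Tr}(S^\top H^fS)+2\alpha_f$. Both $R^\top H^fR$ and $R^\top B^fR$ have norm at most $2\alpha_f$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Therefore
$$\|Z^\top H^fZ\|\le\omega_f,\qquad \|R^\top B^fR\|\le\omega_f,\qquad \sum_fv_f\omega_f\le s+2\alpha\le8\alpha\le1152d. \tag{9}$$
Finally, $H(v)\succeq M$ gives $s_f(v)\le\|Z^\top H^fZ\|$. ∎

### Appendix C: Proof of Theorem 2

The expected size follows from Theorem 1. For the spectral bound we use [15, Theorem 3.6], applied to the negated summands. It states that independent random symmetric matrices $Y_k$ satisfy, for $\vartheta>0$,
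$$\mathbb P\Big\{\lambda_{\min}\Big(\sum_kY_k\Big)\le t\Big\}\le e^{\vartheta t}\operatorname{Tr}\exp\Big(\sum_k\log\mathbb Ee^{-\vartheta Y_k}\Big).$$
Let $X_f=H(z)^{-1/2}H^fH(z)^{-1/2}$ and $Y_f=\mathbf 1_{\{f\in\Phi\}}X_f$. The eigenvalues $x$ of $X_f$ lie in $[0,s_f(z)]$. If $\pi_f<1$, then
$$\log\big(1-\pi_f(1-e^{-\vartheta x})\big)\le-\frac{\pi_f\vartheta x}{1+\vartheta x}\le-\vartheta z_fx .$$
Thus $\log\mathbb Ee^{-\vartheta Y_f}\preceq-\vartheta z_fX_f$, which also holds when $\pi_f=1$. Include the normalized prior as a deterministic summand. The logarithms then sum to at most $-\vartheta I$. With $t=1-\epsilon$, the failure probability is at most $ne^{-\vartheta\epsilon}=\gamma$. ∎

### Appendix D: A Reduction Step

**Lemma 2.** Let $b>0$, and let matrices $U_i,W_i$, $1\le i\le m$, satisfy
$$\sum_iU_i^\top U_i\preceq I,\quad \sum_iW_i^\top W_i\preceq I,\quad \sum_i\|U_i\|_F^2\le b,\quad \sum_i\|W_i\|^2\le b .$$
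Put $Y(\xi)=\sum_i\xi_iU_i^\top W_i$. Every subspace $\mathcal X\subseteq\mathbb R^m$ of codimension at most $m/4$ contains a vector $\xi\in[-1,1]^m$ with at least $m/4$ entries equal to $\pm1$ and
$$\|Y(\xi)\|\le91\sqrt{b/m}.$$

*Proof.* Set $\theta=b/m$ and $c_0=2^{-12}$. For $Y=Y(\xi)$ and $u>\|Y\|^2$, define
$$Q=YY^\top/u,\qquad G=(I-Q)^{-1},\qquad F(\xi,u)=\operatorname{Tr}(G-I)+c_0mu-\theta\|\xi\|^2 .$$
Minimize $F$ subject also to $\xi\in\mathcal X\cap[-1,1]^m$ and $u\ge\theta/c_0$. The minimum exists because $F$ diverges at the barrier $u=\|Y\|^2$ and as $u\to\infty$. It is at most $F(0,\theta/c_0)=b$, so
$$\operatorname{Tr}(G-I)+c_0mu\le2b. \tag{10}$$
Hence $\|Y\|^2<u\le2^{13}\theta$, which is the required norm bound.

It remains to count the entries equal to $\pm1$. Increasing $u$ is feasible, so $\partial_uF\ge0$. This gives $\operatorname{Tr}(G^2Q)\le c_0mu\le2b$. Also, $0\preceq G^2-I\preceq2G^2Q$. The numbers
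$$t_i=\|U_iG\|_F^2+u^{-1}\|W_iY^\top G\|_F^2$$
therefore satisfy
$$\sum_it_i\le b+\operatorname{Tr}(G^2-I)+\operatorname{Tr}(G^2Q)\le7b .$$
Call $i$ *good* if $t_i+\|W_i\|^2\le32\theta$. At most $m/4$ indices are not good.

Along $\xi+th$ with $u$ fixed, the coefficient of $t^2$ in $\operatorname{Tr}G$ is the positive semidefinite quadratic form
$$\mathcal Q(h)=u^{-1}\|GY(h)\|_F^2+\|G^{1/2}Q_hG\|_F^2,\qquad Q_h=\frac{Y(h)Y^\top+YY(h)^\top}{u}.$$
For $h=\mathbf e_i$, the first term is at most $t_i\|W_i\|^2/u$. For the second, $G\succeq I$ gives
$$\|G^{1/2}Q_hG\|_F\le\|GQ_hG\|_F\le\frac2u\|U_iG\|_F\|W_iY^\top G\|_F\le\frac{t_i}{\sqrt u}.$$
Thus every good index has $\mathcal Q(\mathbf e_i)\le(32\theta)^2/u\le\theta/4$.

Suppose that fewer than $m/4$ entries of $\xi$ equal $\pm1$. Then the set $\mathcal J$ of good indices with $|\xi_i|<1$ has more than $m/2$ elements. The space $\mathcal X\cap\mathbb R^{\mathcal J}$ has dimension at least $|\mathcal J|/2$, and the trace of $\mathcal Q$ on it is at most $|\mathcal J|\theta/4$. It therefore contains a unit vector $h$ with $\mathcal Q(h)\le\theta/2$. Both $\pm h$ are feasible directions, and the coefficient of $t^2$ in $F(\xi+th,u)$ is at most $-\theta/2$. This contradicts minimality. ∎

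*Construction.* Below, $1\le b\le m$. Finding $h$ required only $F\le b$ and optimality in $u$. Start from $\xi=0$, orient $h$ so that the first derivative of $F$ is nonpositive, move along $h$, and reoptimize $u$, in which $F$ is convex.

At each such point, $\|G\|\le3m$ by (10). We also have $u\ge1/m$ and $\|Y(h)\|\le1$. The third derivative along $h$ is therefore polynomially bounded on an interval of inverse-polynomial length. A sufficiently small inverse-polynomial step $t_0$ lowers $F$ by at least $\theta t_0^2/4$. If a new coordinate reaches $\pm1$ first, stop the step there. This does not increase $F$ and happens at most $m$ times. Since $-b\le F\le b$, polynomially many steps suffice.

**Lemma 3.** There are constants $C_2=10^4$ and $C_1\ge16C_2^2$ with the following property. Let $v\ge0$ have $|v|\le N$ and exactly $m\ge C_1d$ nonzero entries. Then there is $\xi\in[-1,1]^{\operatorname{supp}v}$, with at least $m/4$ entries equal to $\pm1$, such that $\sum_f\xi_fv_f=0$ and
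$$\pm\sum_f\xi_fv_fH^f\preceq C_2\sqrt{d/m}\,\Big(\delta I+\sum_fv_fH^f\Big). \tag{11}$$

*Proof.* Use the notation of Appendix B and put $\eta=\sqrt{d/m}$. Let $E_H=\sum_f\xi_fv_fH^f$, and define $E_D$ and $E_B$ likewise, so that $E_H=E_D-E_B$.

*Step 1: Controlling all frames by few equations.* Cut each chain into consecutive groups, closing a group as soon as its $\ell_i$ sum to at least $\eta$. By (5), a chain has at most $9L/\eta$ groups. Let $k=\lceil5\log(1/\eta)\rceil$. Define $\mathcal X$ by the equation $\sum_f\xi_fv_f=0$ together with
$$\sum_{f\in\mathcal G}\xi_fv_f\,\psi(a_f)=0$$
for every group $\mathcal G$ and every monomial $\psi$ of degree at most $2k$ in four variables. The number of equations is at most
$$1+18d(2k+1)^4/\eta=1+18m\eta(2k+1)^4 .$$
This is at most $m/4$ when $C_1$ is large, because $\eta\le C_1^{-1/2}$ and $\eta\log^4(1/\eta)\to0$ as $\eta\to0$.

For a visible landmark, write $\nu=\nu_{\tau f}$. By (4) and the geometric series,
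$$P^f_\tau=\frac45\sum_{j=0}^{k-1}\Big(1-\frac{4\nu}5\Big)^j\Psi_\tau(a_fa_f^\top)+\Big(1-\frac{4\nu}5\Big)^kP^f_\tau .$$
The first term is a polynomial of degree at most $2k$ in $a_f$, with coefficients depending only on $\tau$. The scalar in the second has absolute value at most $(4/5)^k\le\eta$.

Let $\xi\in\mathcal X\cap[-1,1]^m$ and fix $\tau$. Each of its two prefixes consists of complete groups and a remainder whose $\ell_i$ sum to less than $\eta$. On complete groups the polynomial terms cancel, leaving a total error between $-\eta D_\tau$ and $\eta D_\tau$. By (6), each remainder contributes between $-9\eta D_\tau$ and $9\eta D_\tau$. Hence $\pm E_D\preceq19\eta D$, and (8) gives
$$\|R^\top E_DR\|\le38\eta .$$

*Step 2: Controlling the coupling between frames.* Set
$$U_f=\sqrt{v_f}\operatorname{diag}\big((H^f)^{1/2}S,\ (B^f)^{1/2}R\big),$$
$$W_f=\sqrt{v_f}\operatorname{diag}\big((H^f)^{1/2}Z,\ (B^f)^{1/2}R\big).$$
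By (7)–(9), these satisfy the hypotheses of Lemma 2 with $b=1152d$. Here $Y(\xi)=\operatorname{diag}(S^\top E_HZ,\ R^\top E_BR)$. The lemma provides $\xi\in\mathcal X$ for which both blocks have norm at most $3094\eta$. Splitting $Z^\top E_HZ$ according to $Z=[S\ \ R]$, we obtain
$$\|Z^\top E_HZ\|\le2\|S^\top E_HZ\|+\|R^\top E_BR\|+\|R^\top E_DR\|\le10^4\eta .$$
Since $Z^\top MZ=I$, this is (11). ∎

### Appendix E: Proofs of Theorems 3 and 4

We use the bound $\sum_{j\ge0}(7/8)^{j/2}<16$. Note that $\xi$ may be replaced by $-\xi$ in Lemma 3.

*Theorem 3.* Take $C\ge\max\{C_1,(32C_2)^2\}$ and start with all weights equal to one. While $w$ has size $m>Cd/\epsilon^2$, apply Lemma 3 to $v=w$. Choose the sign of $\xi$ so that at least $m/8$ entries equal $-1$, and replace $w_f$ by $w_f(1+\xi_f)$.

This keeps $|w|=N$ and reduces the size to at most $7m/8$. As $\delta I\preceq\bar H$, the new matrix lies between $(1-\kappa)H(w)$ and $(1+\kappa)H(w)$, where $\kappa=C_2\sqrt{d/m}$. Summing backwards from the last step gives $\sum\kappa\le16C_2\epsilon/\sqrt C\le\epsilon/2$. Therefore $\prod(1-\kappa)\ge1-\epsilon$ and $\prod(1+\kappa)\le e^{\epsilon/2}\le1+\epsilon$. ∎

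*Theorem 4.* Start with $w=(1-\epsilon)z$. While $w$ has $m\ge C_1d$ entries in $(0,1)$, put $\kappa=C_2\sqrt{d/m}\le1/4$ and define, entrywise,
$$g=\min(w,1-w),\qquad w'=w+2\kappa g,\qquad v=\min(w',1-w').$$
Then $v$ has the same support as $g$, and $v\le2g$. Apply Lemma 3 to $v$ and replace $w$ by the vector with entries $w''_f=w'_f+\xi_fv_f\in[0,1]$. For one of the two signs of $\xi$, at least $m/8$ more entries become integral. By (11),
$$H(w'')-H(w)\succeq2\kappa\sum_fg_fH^f-\kappa\Big(\delta I+\sum_fv_fH^f\Big)\succeq-\kappa\delta I .$$
When fewer than $C_1d$ fractional entries remain, round them up to obtain $\Phi$. Since $\sum\kappa\le4$,
$$H(\Phi)\succeq\Big(1-\frac4N\Big)\bar H+(1-\epsilon)\sum_fz_fH^f\succeq(1-\epsilon)H(z).$$
The last inequality uses $N\ge q\ge4/\epsilon$.

As long as $|w|\le q$, a step increases $|w|$ by
$$2\kappa|g|\le2C_2\sqrt d\,\min(\sqrt m,\ q/\sqrt m).$$
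Summing separately over $m\le q$ and $m>q$, these increases total at most $64C_2\sqrt{dq}$. For large $C$, we have $64C_2\sqrt{dq}+C_1d\le\epsilon q$. By induction, $|w|\le q$ throughout, and $|\Phi|\le q$. ∎

### Appendix F: Proofs of Theorem 5 and Proposition 1

All bearings are orthogonal to $\mathbf e_3$. For $x_\tau=\zeta_\tau\mathbf e_3$, formula (2) therefore becomes
$$\mathbf x^\top H^f\mathbf x=\sum_{\tau\in V_f}\zeta_\tau^2-\frac1{|V_f|}\Big(\sum_{\tau\in V_f}\zeta_\tau\Big)^2. \tag{12}$$
In both families, Definition 2 holds with $c=0$ and $\varrho=1$.

*Theorem 5.* The partition is aligned when $J=1$. When $2^J\ge K$, we have $N\le8^J$ and $\|\bar\Sigma\|\le16^J$, so $L\le6J$.

Let $w$ be an $\epsilon$-sparsifier. Define a symmetric $K\times K$ matrix $\Omega_l$ with zero diagonal. Its $(j,j')$ entry is the average weight of the level-$l$ landmarks of the pair $\{j,j'\}$, minus one. We show that each $\Omega_l$ is small, so that each level must separately approximate a complete graph.

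Fix $i\in\{1,\dots,J\}$ and $g\in\mathbb R^K$. In segment $j$, set $\zeta_\tau=2^{-(i-1)/2}g_j$ on the frames numbered $2^{i-1}+1,\dots,2^i$, and zero elsewhere. Then $\|\mathbf x\|=\|g\|$. Landmarks of level $l<i$ contribute nothing. By (12), a landmark of level $l\ge i$ and pair $\{j,j'\}$ contributes
$$g_j^2+g_{j'}^2-2^{i-l-2}(g_j+g_{j'})^2 .$$
Consequently,
$$\mathbf x^\top H(\Theta)\mathbf x\le\big(4+(K-1)2^{J-i+1}\big)\|g\|^2\le4K2^{J-i}\|g\|^2 .$$

Write $\mathbf x^\top(H(w)-H(\Theta))\mathbf x=g^\top E_ig$ with $E_i$ symmetric. Then $\|E_i\|\le4\epsilon K2^{J-i}$. The off-diagonal part of $E_i$ has norm at most $2\|E_i\|$ and equals
$$-2^{J-i-2}\,\Xi_i,\qquad \Xi_i=\sum_{l\ge i}4^{i-l}\Omega_l .$$
Hence $\|\Xi_i\|\le32\epsilon K$. With $\Xi_{J+1}=0$, we have $\Omega_i=\Xi_i-\Xi_{i+1}/4$, so
$$\|\Omega_i\|\le40\epsilon K .$$

Let $k$ count the ordered pairs that have positive weight at level $i$. If $k\ge K(K-1)/2$, then $k\ge K/(4\epsilon^2)$. Otherwise, the pairs with zero weight give at least $K^2/4$ entries of $\Omega_i$ equal to $-1$. The sum of all entries has absolute value at most $40\epsilon K^2\le K^2/8$. The other $k$ off-diagonal entries thus sum to at least $K^2/8$, and the Cauchy–Schwarz inequality gives
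$$K^4/64\le k\|\Omega_i\|_F^2\le kK(40\epsilon K)^2 .$$
In either case, $k\ge K/(320\epsilon)^2$. Level $i$ has at least $k/2$ landmarks of positive weight. Summing over the $J$ levels proves the theorem. ∎

*Proposition 1.* Let $H'$, $H''$ and $H^*$ be the matrices of the three kinds of landmark, the last being visible throughout. By (2) and (3), the matrix $X=H^*-H'-H''$ satisfies $0\preceq X\preceq B'+B''$. It has rank at most $6$ and is at most $H(\Theta)$, so $\operatorname{Tr}(H(\Theta)^{-1}X)\le6$.

Both $H'+H''$ and $\bar H/N$ are at most $H(\Theta)/n$. The long track therefore has trace score at most $8$, and $n/16$ draws miss it with probability at least $1/2$.

Take $\zeta=0$ on the first segment and $\zeta=1$ on the second. The prior contributes $1$. By (12), the long track contributes $(T+1)/4$, and every other landmark contributes zero. ∎

### Appendix G: Proof of Remark 1

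Let $\phi_\tau$ be the orientation error and $r=y_f-p_\tau$. Up to an isometry, the linearized bearing residual is
$$\|r\|^{-2}\big([r]_\times(y-x_\tau)+[r]_\times^2\phi_\tau\big).$$
Eliminating $y$ gives (3), now with $6\times6$ diagonal blocks. In the notation of (4), the pose Jacobian is
$$\nu_{\tau f}^{-1}\Big[-\varrho^{-1}(a_f)_4[\Pi_\tau a_f]_\times\quad[\Pi_\tau a_f]_\times^2\Big]=\nu_{\tau f}^{-1}\sum_{i=1}^{16}(\hat a_f)_iF_{\tau i},$$
where $\hat a_f=a_f\otimes a_f$. The matrices $F_{\tau i}$ do not depend on $f$, and their norms are bounded by an absolute constant because $\varrho\ge1$.

Thus (4) holds with $\hat a_f$, the order-preserving map $A\mapsto\sum_{i,j}A_{ij}F_{\tau i}^\top F_{\tau j}$, and the quadratic denominator
$$\nu_{\tau f}^2=\|(\Pi_\tau\otimes\Pi_\tau)\hat a_f\|^2\in[1/16,\,81/16].$$
In Lemma 3, expand its reciprocal in powers of $1-16\nu_{\tau f}^2/41$, which has absolute value at most $40/41$. Appendices B–E use the camera model only through (3), (4) and the accompanying norm bounds. Only the absolute constants and the exponent of $\log(1/\eta)$ change. ∎
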